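# The Swapping Problem on a Line and on Tracks of Fixed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of unit capacity must rearrange objects among the vertices of a track along a shortest closed route. Objects of the same type are interchangeable, and only some types may be dropped at intermediate vertices. For $N$ workstations given in order on a line, Anily, Gendreau, and Laporte proposed an $O(N^2)$ algorithm. We correct one of its steps, solve the problem in $O(N\log N)$ time, and show that it is equivalent to the minimum cost arborescence problem under linear-time reductions. When every object may be dropped at every vertex, we obtain time $O(N)$ on a line and $N^{O(k^2)}$ on any $N$-vertex subdivision of a graph with $k$ edges, for any number of types. This case is thus polynomial on a circle and on every other track of fixed shape. When no object may be dropped, the problem is strongly NP-hard on every shape that contains a cycle, and also on one fixed tree shape.

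## 1. Introduction

Workstations are located along a track. Each holds at most one object and requires at most one object, and supply equals demand for each of $m$ object-types. A vehicle that carries one object at a time must leave its depot, meet all requirements, and return. Objects whose type is in a set $S_d$ may be put down on the way and collected later. Those of the remaining types, $S_n$, may not. The *swapping problem*, introduced by Anily and Hassin (1992), asks for a shortest such route.

Most exact algorithms assume a single unit of each type, so that destinations are known in advance. Atallah and Kosaraju (1988) solve that case on a line and on a circle, both with and without drops. Frederickson (1993) shows that their no-drop problems have the complexity of the minimum spanning tree problem. On trees, Frederickson and Guan (1992, 1993) show that the problem is polynomial with drops and NP-hard without them. Graf (2017) studies the sorting of permutations on paths and trees. Chen, Shi, and Xu (2024) solve the single-unit no-drop problem in minimum spanning tree time on every track of fixed shape.

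Less is known when a type may have many units. The reference result is the $O(N^2)$ algorithm of Anily, Gendreau, and Laporte (1999), henceforth AGL, for a line with both kinds of objects. The same authors (2011) prove that the problem with drops is NP-hard on trees, and solve it there for one type. Anily and Pfeffer (2013) treat a vehicle of unlimited capacity on a line and on a circle. Yu (2021) treats interchangeable objects in a row, with the number of handling operations as the first objective. We know of no earlier polynomial algorithm or hardness proof for the unit-capacity problem on a circle with arbitrary numbers of types and units.

We prove three results, with no bound on the number of types or units.

1. **The line.** For any $S_d$ and $S_n$, and workstations given in order, an optimal route can be found in $O(N\log N)$ time. The time is $O(N)$ if $S_n=\emptyset$. It is $O(N\alpha(N))$, or $O(N)$ in expectation, if $S_d=\emptyset$; here $\alpha$ is the inverse Ackermann function. The general case is equivalent to the minimum cost arborescence problem under linear-time reductions (Theorems 4.6 and 4.7). We also show that the augmentation step of AGL, as printed, can miss the optimum when both kinds of objects are present (Example 4.4).
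2. **Fixed shapes with drops.** If every object may be dropped at every vertex, the problem is solvable in $N^{O(k^2)}$ time on a track with $N$ vertices and $k$ segments (Theorem 5.5).
3. **Fixed shapes without drops.** If $S_d=\emptyset$, the problem is strongly NP-hard on the circle, on every other shape with a cycle, and on a tree shape with twelve segments (Theorems 6.1 and 6.2). Hence, unless P = NP, the second result needs its assumption on drops, and the theorem of Chen, Shi, and Xu does not extend to interchangeable objects.

Section 2 gives the notation, and section 3 characterizes feasible routes. Sections 4, 5, and 6 prove the three results in turn.

## 2. Notation and preliminaries

The *track* is a connected simple graph $T=(V,E)$ with $N\ge2$ vertices and positive edge lengths $\ell$. It has *shape* $F$ if it is a subdivision of the multigraph $F$. The paths that replace the edges of $F$ are its *segments*. A line and a circle each have one segment.

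The types form the set $S=\{1,\dots,m\}=S_d\cup S_n$, and $0$ stands for no object. Vertex $v$ initially holds type $a_v$ and must finally hold type $b_v$. Every type in $S$ occurs, so $m\le N$. As in AGL, a workstation has $a_v\ne b_v$. We also allow *idle* vertices, such as junctions, with $a_v=b_v=0$. The *terminals* are the workstations and the depot $D$. For $0\le i\le m$ put
$$\sigma_i(v)=[a_v=i]-[b_v=i].$$
Then $\sum_v\sigma_i(v)=0$ and $\sum_i\sigma_i(v)=0$. Let $V^i=\{v:\sigma_i(v)\ne0\}$ for $i\ge1$, and let $V^0=V$.

The vehicle starts and ends empty at $D$. It loads and unloads at vertices, and several objects may wait at one vertex. An object of a type in $S_n$ is loaded once and unloaded once. Additions and comparisons of lengths take unit time. A route on a line is reported as its sequence of stops, with the operations performed at each.

**Definition 2.1.** A *state* is a pair $(v,i)$, meaning that the vehicle is at $v$ and carries type $i$. The states with second coordinate $i$ form *layer* $i$. There are three kinds of arcs:

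- *travel arcs* $(u,i)\to(v,i)$, of length $\ell(uv)$, for every type $i\ge0$ and both directions of every edge $uv$;
- *service arcs* $(v,0)\to(v,a_v)$ if $a_v\neq0$, and $(v,b_v)\to(v,0)$ if $b_v\ne0$;
- *drop arcs* $(v,i)\to(v,0)$ for $v\in V$ and $i\in S_d$.

The *excess* of a state in a multiset of arcs is its out-degree minus its in-degree.

**Definition 2.2.** A multiset $X$ of travel arcs is *balanced* if every state $(v,i)$ has excess $\sigma_i(v)$. It is a *plan* if, in addition, $(v,0)$ is reachable from $(D,0)$ for every terminal $v$, using arcs of $X$, service arcs, and drop arcs.

Let $H(X)$ consist of $X$ and one copy of each service arc. If $X$ is balanced, all excesses in $H(X)$ are zero. Each weakly connected component of $H(X)$ is then strongly connected and has an Euler tour.

## 3. Structural properties of feasible routes

The first theorem replaces routes by plans. Its proof patches Euler tours, as do Atallah and Kosaraju (1988), Frederickson and Guan (1992), and AGL.

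**Theorem 3.1.** *The moves of a feasible route form a plan. Conversely, every plan yields a feasible route of no greater length.*

*Proof.* Let $X$ be the multiset of moves of a route. For $i\ge1$, conservation of type $i$ at $v$ gives excess $\sigma_i(v)$ at $(v,i)$. The route is closed, so the excesses at $v$ sum to zero over all layers. This gives excess $\sigma_0(v)$ at $(v,0)$.

Every state that the vehicle visits is reachable, by induction along the route. A move follows an arc of $X$. An unloading follows a service arc or a drop arc. The first loading of an object follows a service arc. A later loading returns the vehicle to the state it was in just before it last unloaded that object. Since the vehicle visits $(v,0)$ for every terminal $v$, the multiset $X$ is a plan.

Now let $X$ be a plan. The components of $H(X)$ that are reachable from $(D,0)$ contain all service arcs. Choose drop arcs that join these components into an arborescence rooted at the component of $(D,0)$. Follow an Euler tour of that component, starting at $(D,0)$. On first reaching the tail $(v,i)$ of a chosen drop arc, put the object down, treat the child component recursively from $(v,0)$, and pick the object up again. Every service arc is used exactly once, and only objects of types in $S_d$ are dropped. The route is therefore feasible. It uses each member of $X$ at most once. ∎

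*Remark.* The construction is linear in the number of arcs supplied to it. It remains valid if only some drop arcs are supplied, and if paths of travel arcs are stored as single *long arcs*, provided the reachability condition holds in the stored graph.

**Definition 3.2.** A *piece* of type $i\ge0$ is a connected subgraph $K$ of $T$, possibly a single vertex, together with a multiset of travel arcs in layer $i$. These arcs must use exactly the edges of $K$ and have excess $\sigma_i(v)$ at $(v,i)$ for every vertex $v$ of $K$. The *entries* of the piece are its vertices in $V^i$.

The *pieces of* a balanced multiset are its connected components in the individual layers, isolated states included. Those of any one type partition $V$.

**Definition 3.3.** Given a family of pieces and $U\subseteq V$, let $Z$ be the smallest superset of $U$ that contains all vertices of every piece having an entry in $Z$. The family *leads* from $U$ to the vertices of $Z$.

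**Lemma 3.4.**

(a) *Suppose $S_n=\emptyset$. The pieces of a plan lead from $\{D\}$ to every terminal. Conversely, if a family of pieces has a balanced sum and leads from $\{D\}$ to every terminal, then its sum is a plan.*

(b) *Suppose $S_d=\emptyset$. A balanced multiset is a plan if and only if all terminals lie in one class of the equivalence relation generated by being entries of a common piece.*

*Proof.* Let $X$ be a balanced sum of pieces. The states of a piece lie in one component of $H(X)$, and this component contains $(v,0)$ for each entry $v$. So from any entry we reach, in layer 0, every other entry. If all types may be dropped, we reach every vertex of the piece. This proves sufficiency in both parts.

For necessity, follow a path from $(D,0)$. A travel arc in layer 0 joins two entries of a piece of type 0. The path enters a layer $i\ge1$ only by a service arc, and hence at an entry. It stays in that piece until it returns to layer 0. If $S_d=\emptyset$, it also returns by a service arc, and hence at an entry. ∎

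## 4. The algorithm for a linear track

Let $V=\{1,\dots,N\}$ from left to right. As in AGL, every vertex is a terminal. For $e=\{v,v+1\}$ put
$$\varphi_i(e)=\sum_{u\le v}\sigma_i(u),\qquad L=\sum_{i=0}^m\sum_{e\in E}|\varphi_i(e)|\,\ell(e).$$
Every balanced multiset has net rightward flow $\varphi_i(e)$ across $e$ in layer $i$. It thus consists of forced arcs of total length $L$, together with pairs of opposite arcs. The number $L$ is the length of the basic graph of AGL, which can have $\Theta(N^2)$ arcs. We work with a sparse graph instead.

**Definition 4.1.** A *span* of type $i\ge1$ is an interval $[u,w]$ between consecutive vertices of $V^i$ on which $\varphi_i\ne0$. It is *droppable* if $i\in S_d$. For each vertex $v$ interior to some droppable span, select such a span with the largest left end, and call that end $p(v)$. The *price* $\pi(e)$ of an edge is $\ell(e)$ if $\varphi_0(e)=0$, and zero otherwise. The directed graph $Q$ on $V$ has

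- two opposite arcs of cost $\pi(e)$ for each edge $e$;
- two opposite arcs of cost zero between the ends of each span;
- an arc $p(v)\to v$ of cost zero whenever $p(v)$ is defined.

There are at most $2N$ spans, so $Q$ has $O(N)$ arcs. For $Y\subseteq E$, obtain $Q_Y$ from $Q$ by deleting the arcs of the edges outside $Y$ that have positive price. Call $Y$ *sufficient* if all vertices are reachable from $D$ in $Q_Y$, and let $\tau$ be the least price of a sufficient set. An arborescence never contains two opposite arcs. Hence $\tau$ is the minimum cost of a spanning arborescence of $Q$ rooted at $D$.

**Lemma 4.2.** *Every vertex of a droppable span is reachable from both ends of the span along arcs of $Q$ of cost zero.*

*Proof.* The ends $u<w$ reach each other. If $u<v<w$, then $u\le p(v)<v$, and the claim follows by induction on $v$. ∎

**Theorem 4.3.** *The optimal route length is $L+2\tau$. More precisely:*

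(a) *For a feasible route, let $Y$ be the set of edges $e$ that it traverses more than $\sum_i|\varphi_i(e)|$ times. Then $Y$ is sufficient, and the route has length at least $L+2\pi(Y)$.*

(b) *Given $Q$ and a sufficient set $Y$, a feasible route of length at most $L+2\pi(Y)$ can be built in $O(N)$ time.*

*Proof.* (a) Let $X$ be the plan of the route. An edge is in $Y$ exactly when it carries an opposite pair in some layer. This gives the bound on the length.

Label the state $(v,i)$ by $u$ if $v$ is interior to a span $[u,w]$ of type $i$, and by $v$ otherwise. We claim that for every arc of $X$, service arc, and drop arc, the label of the head is reachable in $Q_Y$ from the label of the tail.

- The two ends of a service arc have the same label.
- For a drop arc, the labels are equal or Lemma 4.2 applies.
- For a travel arc within a span of its own type, both labels are ends of that span.
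- Any other arc of $X$, say along $e$ in layer $i$, has the ends of $e$ as its labels. Either $i=0$ and $\pi(e)=0$, or $\varphi_i(e)=0$ and so $e\in Y$.

The claim follows. Since $(v,0)$ has label $v$ and $X$ is a plan, $Y$ is sufficient.

(b) For $i\ge0$, a *block* of type $i$ is a maximal interval, with at least one edge, on whose edges $\varphi_i\ne0$. Blocks correspond to the minimally balanced sets of AGL. They are found in $O(N)$ time by listing the suppliers and receivers of each type in order.

Since $|\sigma_i|\le1$, the sign of $\varphi_i$ is constant on a block. By symmetry, suppose it is positive. Let $s_1<\dots<s_h$ be the suppliers of type $i$ in the block, and $r_1<\dots<r_h$ its receivers. The block is $[s_1,r_h]$. For $j<h$ we have $s_{j+1}<r_j$, because $\varphi_i$ is positive just to the right of $r_j$.

In layer $i$, create the long arcs $s_{j+1}\to r_j$ for $j<h$. Create also a directed path from $s_1$ to $r_h$, called the *spine*. Break the spine into long arcs at every vertex of $V^i$ in the block, and at every vertex whose selected span has type $i$ and lies in the block. All these arcs point to the right and have the required excesses, so they cross each edge $e$ exactly $\varphi_i(e)$ times. Finally, add an opposite pair in layer 0 for every edge of $Y$ of positive price.

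The resulting multiset $X$ is balanced and has length $L+2\pi(Y)$. It has $O(N)$ long arcs, since $\sum_{i\ge0}|V^i|\le3N$ and each vertex selects at most one span.

If an arc $u\to v$ of $Q_Y$ comes from an edge or a span, then a spine or an added pair puts $(u,0)$ and $(v,0)$ in one component of $H(X)$. For an arc $p(v)\to v$, let $i$ be the type of the span selected by $v$. Then $(p(v),0)$ and $(v,i)$ lie in one component, and one drop arc continues to $(v,0)$. The reachability condition therefore holds with at most $N$ drop arcs. Apply Theorem 3.1 and the remark after it. ∎

**Example 4.4.** A *ring* is a cyclic sequence of at least two vertices in which each vertex supplies the only unit of a type required by the next. Place vertices $1,\dots,6$ at positions $0,1,2,10,11,12$, with $D=1$. Let $(1,2)$ and $(3,5)$ be rings with types in $S_n$, and let $(4,6)$ be a ring with types in $S_d$. Then $L=24$ and $\tau=2$. The route $1,2,3,5,4,6,4,5,3,2,1$ attains the optimum 28.

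In the terminology of AGL, the component $\{3,5\}$ is reachable from $\{4,6\}$, so it is not a node of their spanning tree problem. Their algorithm joins vertex 2 directly to vertex 4 and returns length $24+2\cdot9=42$. The difficulty is that a reachable component may offer the cheapest access to an unreachable one. The graph $Q$ retains such components.

When all objects may be dropped, the arborescence can be found by a sweep from the depot. For permutations on equally spaced points, such a sweep is known from the task "Ancient Books" of the 2017 International Olympiad in Informatics.

**Lemma 4.5.** *If $S_n=\emptyset$, a sufficient set of least price can be found in $O(N)$ time.*

*Proof.* Call the spans and the edges of price zero *links*. Each vertex is an end of at most six links. By Lemma 4.2, either end of a link reaches the whole link at no cost. An interval $J\ni D$ is *closed* if it contains every link that has an end in $J$. An arc of $Q_Y$ can leave a closed interval only along a boundary edge in $Y$.

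For closed $J$, let $\tau(J)$ be the least price of a set $Y$ for which all vertices are reachable from $J$ in $Q_Y$. Then $\tau=\tau(J_0)$, where $J_0$ is the smallest closed interval.

Let $J=[l,r]$ be closed. Every link lies inside $J$, is disjoint from $J$, or is a *bridge*, with one end below $l$ and the other above $r$. Call an edge not contained in $J$ *bare* if it lies on no link other than bridges. Moving outward from $J$, we pay only for bare edges: any other edge lies on a link whose nearer end has already been reached. If there is no bridge, the bare edges are thus both necessary and sufficient.

Otherwise, let $u$ be the largest left end of a bridge and $w$ the smallest right end of a bridge. Let $Y_l$ and $Y_r$ be the sets of bare edges in $[u,l]$ and $[r,w]$. Let $J'$ be the smallest closed interval containing $[u,w]$. Every bridge contains $[u,w]$, so either $Y_l$ or $Y_r$ is enough to reach all of $J'$. If $Y$ omits an edge from each, the interval between the two omitted edges is closed and cannot be left. Both sets lie inside $J'$, and therefore
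$$\tau(J)=\min\{\pi(Y_l),\pi(Y_r)\}+\tau(J').$$

To find $u$ and $Y_l$, scan leftward from $l$ until an end of a bridge appears, maintaining the least left end of the links met. Find $w$ and $Y_r$ symmetrically. Obtain $J_0$ and each $J'$ by examining the links at every newly included vertex once. The newly scanned vertices all lie in $J'\setminus J$, except in the last round, when there is no bridge. The total time is $O(N)$. ∎

ALGORITHM LINE.

*Step 1.* Compute the spans, the prices, and $p$, and form $Q$.

*Step 2.* Find a minimum cost arborescence of $Q$ rooted at $D$, and let $Y$ be the set of edges for which it pays. If $S_n=\emptyset$, obtain $Y$ from Lemma 4.5 instead.

*Step 3.* Build the route of Theorem 4.3(b).

**Theorem 4.6.** *For $N$ terminals given in order on a line, Algorithm Line finds an optimal route, with $O(N)$ stops, in $O(N)$ time plus one minimum cost arborescence computation on $O(N)$ arcs. The total time is $O(N\log N)$. It is $O(N)$ if $S_n=\emptyset$. It is $O(N\alpha(N))$, or $O(N)$ in expectation with randomization, if $S_d=\emptyset$.*

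*Proof.* Optimality follows from Theorem 4.3. Spans and prices are read from the ordered lists of the types. To compute $p$, sweep from left to right with a stack of droppable spans. At $v$, pop while the top span has right end at most $v$. Select the remaining top span, if there is one, and then push the droppable spans that start at $v$. Thus Steps 1 and 3 take linear time.

A minimum cost arborescence on $n$ nodes and $M$ arcs can be found in $O(M+n\log n)$ time (Gabow, Galil, Spencer, and Tarjan (1986)). The case $S_n=\emptyset$ is Lemma 4.5. If $S_d=\emptyset$, then $Q$ is symmetric and Step 2 is a minimum spanning tree problem. That takes $O(M\alpha(M,n))$ time (Chazelle (2000)), or $O(M)$ expected time (Karger, Klein, and Tarjan (1995)). ∎

The arborescence computation cannot be avoided. The following is a directed counterpart of the reduction of Frederickson (1993).

**Theorem 4.7.** *Finding a minimum cost spanning arborescence in a rooted directed graph with $M$ arcs reduces in $O(M)$ time to finding an optimal route with $O(M)$ stops for a line with $O(M)$ workstations.*

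*Proof.* We may assume that there are at least two nodes and that all are reachable from the root. By adding a constant, we may assume that the costs $c$ are positive.

For each arc $e$, place five consecutive vertices $y_e,x_e,y'_e,x'_e,z_e$ on the line. After these, place one extra vertex for each node. The edge $x'_ez_e$ has length $c(e)$, and all other edges have length $W=1+\sum_ec(e)$.

Each pair $(x_e,x'_e)$ is a ring. Each node $u$ also has a ring. It consists of the extra vertex of $u$, the vertices $z_e$ for arcs $e$ entering $u$, and the vertices $y_e,y'_e$ for arcs $e$ leaving $u$, with $y'_e$ directly after $y_e$. Only the types shipped from $y_e$ to $y'_e$ may be dropped. The depot is the extra vertex of the root.

Each ring is strongly connected in $Q$ at no cost; contract it. What remains, apart from edges of price $W$, is a free arc $u\to x_e$ and an edge $x_ev$ of price $c(e)$ for each $e=(u,v)$. A set $Y$ of price below $W$ thus corresponds to a set of original arcs of the same cost. A simple path in the contracted graph $Q_Y$ can pass through $x_e$ only from $u$ to $v$. So $Y$ is sufficient exactly when the corresponding arcs contain a spanning arborescence.

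By Theorem 4.3(a), the traversal counts of an optimal route give a sufficient set of least price, and hence a minimum cost arborescence. These counts are computed from the stops by prefix sums. ∎

## 5. The algorithm for tracks of fixed shape

In this section $S_n=\emptyset$ and $T$ has $k$ segments. On a track with cycles, the net flows are no longer forced. Each type chooses its own flow, and there are exponentially many joint choices. We grow the reached part of the track from the depot and cut the growth into stages. At the end of a stage, at most $2k$ pieces need to be remembered. Within a stage, all the remaining new pieces turn out to form minimum cost flows.

The edges of a connected subgraph meet each segment in an interval or in the complement of an interval. Hence $T$ has $N^{O(k)}$ connected subgraphs, and they can be listed in that time. Likewise, a vertex set that induces a connected subgraph has at most two boundary edges on each segment, and at most $2k$ in all. Every subgraph has at most $k$ edges outside a spanning forest. Its excesses and the net flows on those edges determine all its net flows.

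Order the multisets of travel arcs by length, breaking ties lexicographically by their vectors of multiplicities. This total order is preserved by adding a common multiset. Let $X^*$ be the least plan. It exists because lengths are positive.

**Definition 5.1.** A piece is *reduced* if each arc has multiplicity at most $N^2$, and each of its edges is used either in one direction only or exactly once in each direction.

**Lemma 5.2.** *The pieces of $X^*$ are reduced. There are $N^{O(k)}$ reduced pieces, and they can be listed in that time.*

*Proof.* By Lemma 3.4(a), a deletion that preserves the excesses and the underlying subgraph of each piece leaves a plan. So $X^*$ admits no such deletion. If an edge were used in both directions in one layer, and at least three times there, an opposite pair could be deleted. For the same reason, the arcs of multiplicity at least two contain no directed cycle.

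Take an arc $x\to y$ of multiplicity at least two. Let $Z$ be the set of states reachable from $y$ along such arcs. Then $x\notin Z$, and at most $|E|$ arcs leave $Z$, counted with multiplicity. By balance, at most $|E|+N\le N^2$ arcs enter $Z$. This proves the first statement.

A reduced piece is determined by its type, its subgraph, and at most $k$ net flows in $[-N^2,N^2]$. This proves the second. ∎

**Definition 5.3.** A piece is *open* at $U\subseteq V$ if it has an entry in $U$ and a vertex outside $U$. For $A\subseteq V^i$, the *canonical flow* $F_i(A)$ is the least multiset of travel arcs in layer $i$, if one exists, that avoids $V^i\setminus A$, has excess $\sigma_i(v)$ at each $v\in A$, and has excess zero elsewhere.

A canonical flow contains no directed cycle, so its multiplicities are at most $N$. It can be found by trying at most $(2N+1)^k$ net flows. Its nontrivial components and the isolated vertices of $A$ are pieces, which we call the pieces of $F_i(A)$. Their entry sets partition $A$.

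**Theorem 5.4.** *There is a sequence of distinct vertices, starting with $D$ and containing all terminals, with prefixes $\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_q$, the last being the whole sequence, such that:*

(a) *Every vertex after $D$ lies on a piece of $X^*$ that has an entry earlier in the sequence.*

(b) *For $t\ge1$, the set $U_t$ induces a connected subgraph, and at most $2k$ pieces of $X^*$ are open at $U_t$.*

(c) *Let $t\geq1$ and $i\ge0$. Consider the pieces of $X^*$ of type $i$ that have an entry in $U_t$, have no entry in $U_{t-1}$, and are not open at $U_t$. They are exactly the pieces of $F_i(A)$, where $A$ is the set of their entries.*

*Proof.* Start with $U=\{D\}$. A *candidate* is a vertex outside $U$ that is adjacent to $U$ and lies on a piece of $X^*$ open at $U$. While there are candidates, add one to $U$, preferring one that lies on at least two open pieces. Call the current set *critical* if no candidate lies on two open pieces. The last set is critical. Let $U_1,\dots,U_q$ be the critical sets in order. Part (a) and connectedness are immediate.

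An open piece is connected, so it contains a boundary edge of $U$ and hence a candidate. At the end, therefore, no piece is open, and $U_q$ contains all terminals by Lemma 3.4(a). At a critical set, distinct open pieces contain distinct candidates. There are at most $2k$ candidates, which proves (b).

For (c), let $G$ be the sum of the pieces in question. It satisfies the constraints that define $F_i(A)$. So $F_i(A)$ exists and is no greater than $G$. Replace these pieces by those of $F_i(A)$. The sum stays balanced.

We claim that the new family still leads from $\{D\}$ to all of $U_q$. By induction along the sequence, it is enough to show that whenever a vertex $v$ was added to a set $U$, some piece that contains $v$ and is open at $U$ has been kept. There are three cases.

- If $U\subseteq U_{t-1}$, no removed piece has an entry in $U$, so none is open at $U$.
- If $U\supseteq U_t$, every removed piece lies inside $U$, so again none is open at $U$.
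- Otherwise $U$ is not critical, and $v$ lies on two pieces open at $U$. Pieces of $X^*$ of the same type are disjoint. One of the two therefore has a type other than $i$, and it has been kept.

By Lemma 3.4(a), $X^*-G+F_i(A)$ is a plan. Since $X^*$ is the least plan, $G=F_i(A)$. The removed pieces are disjoint, so they are the pieces of this flow. ∎

We now search for these stages by dynamic programming. A *configuration* is a pair $(U,\mathcal P)$, where $U\ni D$ induces a connected subgraph and $\mathcal P$ is a set of at most $2k$ reduced pieces open at $U$. There is also an *initial* configuration $(\emptyset,\emptyset)$. A configuration is *final* if $U$ contains all terminals. Put
$$A_i(U,\mathcal P)=(U\cap V^i)\cup\{\text{entries of the pieces of type } i \text{ in }\mathcal P\}.$$

ALGORITHM FIXED SHAPE.

*Step 1.* List all configurations.

*Step 2.* For each pair of configurations $(U,\mathcal P)$, $(U',\mathcal P')$ with $U\subsetneq U'$, do the following. For $0\le i\le m$, obtain $B_i$ from $A_i(U',\mathcal P')$ by removing $A_i(U,\mathcal P)$ and the entries of the pieces of type $i$ in $\mathcal P'\setminus\mathcal P$. Discard the pair if some $F_i(B_i)$ does not exist. Otherwise, the *new pieces* are those of $\mathcal P'\setminus\mathcal P$ and those of the flows $F_i(B_i)$. Create a transition from the first configuration to the second if

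(i) for every $i$, the set $A_i(U',\mathcal P')$ is the disjoint union of $A_i(U,\mathcal P)$ and the entry sets of the new pieces of type $i$; and

(ii) $\mathcal P$ and the new pieces together lead from $U\cup\{D\}$ to all of $U'$.

Its cost is the total length of the new pieces.

*Step 3.* Find a cheapest path of transitions from the initial configuration to a final one. Add up the new pieces along it, and convert the sum into a route by Theorem 3.1.

**Theorem 5.5.** *If every object may be dropped at every vertex, Algorithm Fixed Shape finds an optimal route on a track with $N$ vertices and $k$ segments in $N^{O(k^2)}$ time. The bound holds for any number of types and any positive lengths.*

*Proof.* Consider any path from the initial configuration to a final configuration $(U,\mathcal P)$, and collect its new pieces. By (i), the entry sets of those of type $i$ partition $A_i(U,\mathcal P)$. This set contains every $v$ with $\sigma_i(v)\ne0$. Each such vertex is in $V^i$, and so lies on exactly one collected piece of type $i$. The sum is therefore balanced. Every piece recorded in a configuration of the path is new at the transition where it first appears. By (ii) and induction, the collected pieces lead from $\{D\}$ to all terminals. Their sum is thus a plan, and its length is the cost of the path.

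Conversely, take the sets $U_t$ of Theorem 5.4, and let $\mathcal P_t$ be the set of pieces of $X^*$ open at $U_t$. By part (b) and Lemma 5.2, each $(U_t,\mathcal P_t)$ is a configuration. The first is initial and the last is final.

Every vertex of $V^i$ is an entry of exactly one piece of $X^*$ of type $i$. Hence $A_i(U_t,\mathcal P_t)$ consists of all entries of those pieces of type $i$ that have an entry in $U_t$. Moreover, $\mathcal P_t\setminus\mathcal P_{t-1}$ consists of the pieces open at $U_t$ that have no entry in $U_{t-1}$. So, for the step from $t-1$ to $t$, the set $B_i$ is the set $A$ of part (c). By that part, the new pieces are exactly the pieces of $X^*$ with an entry in $U_t$ and none in $U_{t-1}$. This gives (i).

By part (a), each $v\in U_t\setminus U_{t-1}$ other than $D$ lies on a piece with an earlier entry. If that piece has an entry in $U_{t-1}$, it belongs to $\mathcal P_{t-1}$. Otherwise it is new. Induction along the sequence gives (ii). No piece is new twice, so this path costs at most the length of $X^*$. By Theorem 3.1, the output is optimal.

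There are $N^{O(k)}\cdot(N^{O(k)})^{2k}=N^{O(k^2)}$ configurations. Each pair is processed in $N^{O(k)}$ time, and the transition graph is acyclic. The time bound follows. ∎

## 6. Hardness of the no-drop case

In this section $S_d=\emptyset$. We say that a piece *joins* its entries. By Lemma 3.4(b), a balanced multiset is a plan exactly when its pieces join all terminals into one class. We reduce from 3-satisfiability and from exact cover by 3-sets, both of which are NP-complete (Garey and Johnson (1979)).

**Theorem 6.1.** *For every fixed connected multigraph $F$ that contains a cycle, the swapping problem with $S_d=\emptyset$ is strongly NP-hard on tracks of shape $F$.*

*Proof.* We first treat the circle. Take a 3-CNF formula. A variable $x$ with $q\ge1$ occurrences receives a type, also called $x$, and vertices $z_1,\dots,z_{4q+2}$ in clockwise order. Those of odd index supply $x$, and those of even index require it.

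Each of these vertices has an *owner*, which is a clause or a special *root*. The clause containing the $t$th occurrence of $x$ owns $z_{4t-2},z_{4t-1}$ if the occurrence is positive, and $z_{4t-1},z_{4t}$ if it is negative. The root owns the rest. In particular, the root owns the vertices just before and just after each such pair in the sequence. Every owner has equally many vertices of odd and even index.

Give each owner $o$ a type $h_o$. For each vertex $z$ of variable $x$ owned by $o$, create a type $t_z$ and a *partner* vertex $z^*$, also owned by $o$. The pairs $(a_v,b_v)$ are as follows.

| index of $z$ | at $z$ | at $z^*$ |
|---|---|---|
| odd | $(x,t_z)$ | $(t_z,h_o)$ |
| even | $(t_z,x)$ | $(h_o,t_z)$ |

Supply equals demand for each type. The depot is any vertex of the root.

Let $C$ be the number of vertices, and give the circle length $2C$. Use disjoint runs of consecutive integer positions in $[0,C)$, one for each owner and one for each variable. The run of $o$ holds its partners, with the suppliers of $h_o$ first. The run $p,\dots,p+4q$ of $x$ holds $z_1,\dots,z_{4q+1}$. Place $z_{4q+2}$ at $p+2q+C$. All positions are distinct. The clockwise intervals from $z_{2j-1}$ to $z_{2j}$ have total length $2q+(C-2q)=C$.

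Let $\Lambda$ be the least length of a balanced multiset. It is attained exactly when each layer has minimum length. A minimum layer has no opposite pairs, and the clockwise net flow in a layer is determined up to an additive integer $c$. We list the minimum layers; this also determines $\Lambda$.

- Layer 0 is empty.
- Layer $t_z$ is a shortest path that joins $z$ and $z^*$.
- For $h_o$, one possible flow is positive throughout the run of $o$ and zero elsewhere. The run has length $d<C$, so adding $c\neq0$ increases the length by at least $|c|(2C-2d)>0$. The minimum layer therefore joins all partners of $o$.
- For $x$, the flow is $c+1$ on the intervals from $z_{2j-1}$ to $z_{2j}$ and $c$ elsewhere. Its length is $C(|c+1|+|c|)$, so $c\in\{0,-1\}$. The choice $c=0$, which we read as *true*, joins the pairs $z_{2j-1},z_{2j}$. The choice $c=-1$, read as *false*, joins the pairs $z_{2j},z_{2j+1}$, with indices taken cyclically.

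The layers $t_z$ and $h_o$ join the vertices of each owner into one class. If a literal is false, the layer of its variable joins the two vertices of that occurrence only to each other. If it is true, the layer joins them to vertices of the root. Hence a plan of length $\Lambda$ exists exactly when the formula is satisfiable.

For general $F$, put this instance on a cycle of $F$. Multiply all lengths, and $\Lambda$, by a constant, so that the nodes of that cycle can be placed as idle vertices at unused integer positions. Make all vertices off the cycle idle, and give all edges off the cycle length $\Lambda+1$. A route of length at most $\Lambda$ stays on the cycle, and idle vertices have no effect without drops. All lengths are polynomially bounded integers. ∎

Hardness can also occur when all net flows are forced. Let $F_0$ be the tree with a center $c$, four neighbors $u_0,\dots,u_3$ of $c$, and two leaves attached to each $u_h$. We call the eight segments that end at leaves *legs*.

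**Theorem 6.2.** *The swapping problem with $S_d=\emptyset$ is strongly NP-hard on tracks of shape $F_0$.*

*Proof.* Take $3q$ elements and triples $\{e_{j1},e_{j2},e_{j3}\}$, with every element in at least one triple. The owners are the elements and a root. Let $e_{j0}$ denote the root.

For each triple $j$ and $0\le h\le3$, put a supplier of type $j$ on the first leg at $u_h$, and a receiver of type $j$ on the second. This pair belongs to $e_{jh}$. Order the pairs of each owner cyclically. The receiver of each pair supplies the only unit of a private type, which is required by the supplier of the next pair. The vertices $c,u_0,\dots,u_3$ are idle, and the depot is a vertex of the root. The edges $cu_h$ have length 1. All other edges have length $4q+1$.

On a tree, a balanced multiset consists of forced arcs, of total length $L$ say, together with opposite pairs. The forced flow of type $j$ is zero on the edges $cu_h$. So the forced arcs join the terminals into exactly $3q+1$ classes, one for each owner.

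A plan of length at most $L+8q$ adds at most $4q$ opposite pairs, all on the edges $cu_h$. Such pairs join no terminals in layer 0, and no further entries in a private layer. Suppose that they occupy $n_j$ of the four edges in layer $j$. They then lower the number of classes by at most
$$\max\{n_j-1,0\}\le\tfrac34n_j,$$
and this inequality is strict unless $n_j\in\{0,4\}$. The number of classes must fall by $3q$, while $\sum_jn_j\le4q$. Hence exactly $q$ triples have $n_j=4$, and the others have $n_j=0$. These $q$ triples must contain every element, so they form an exact cover.

Conversely, given an exact cover, add a pair on all four edges in the layer of each of its triples. This joins every element to the root and gives a plan of length $L+8q$. ∎
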